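# A Sliding-Tile Proof of the Convergence of LRTA\*

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Korf's convergence theorem for Learning Real-Time-A\* (LRTA\*). The setting is a finite problem space with positive edge costs, a goal reachable from every state, and admissible initial values. If every initial state recurs and ties are broken randomly, then with probability one the values along all optimal paths from the initial states become exact after finitely many moves. The proof treats the stored values as the tiles of a sliding tile puzzle whose blank is the problem solver. Each tile can slide only finitely often, and every tile that comes from a goal is exact. The argument applies to the original update rule, under which values may decrease, and needs neither a consistent heuristic nor integer costs. The same device proves that Real-Time-A\* reaches a goal in such spaces when its values are finite.

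## 1. Introduction

A real-time search algorithm chooses each move from local information and makes up for its mistakes by revising a table of heuristic values. Korf [1] introduced the two basic algorithms of this kind, Real-Time-A\* (RTA\*) and its learning version LRTA\*. His central result on learning [1, Theorem 3] concerns finite spaces with positive costs in which a goal is always reachable. It says that repeated trials of LRTA\*, with random initial states and random tie-breaking, turn admissible values into exact ones along every optimal path from an initial state.

### 1.1. Previous proofs

Korf first shows that each trial ends, by studying the lowest value on a cycle traveled forever. He then argues that exact values spread backward from the goal along repeatedly traversed paths, and finally that random tie-breaking reaches every optimal path. Barto, Bradtke and Singh [2] extend the result to stochastic problems by appealing to a convergence theorem for asynchronous dynamic programming [3].

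The shortest direct argument we know assumes that values never decrease. One shows that they are bounded, that trials end, and that the values change only finitely often, and then adds up the update equations along a trial in which nothing changes. Monotonicity is secured either by assuming a consistent heuristic or by allowing only upward updates, as in [4, 5]. It can fail for the original algorithm, as noted in [6, Appendix B.1].

The closest relative of our argument is the accounting that charges the moves of the problem solver to growth in the sum of the stored values [4, 7, 8]. This bounds the distance traveled, but a further argument is needed to see which individual values are exact.

### 1.2. Following the values

Our approach is to follow each term of that sum as it passes from state to state. The value of a fixed state may rise and fall, but a value followed in this way gains a whole edge cost whenever it is used. This one observation gives both termination and exactness in finite time. There is no analysis of cycles, no summation over states, and no need to rule out an infinite sequence of ever smaller updates.

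Section 2 describes the device, and Section 3 applies it to the completeness of RTA\*. Section 4.1 proves the convergence theorem using only Section 2. The remaining material gives a cost bound and treats variant definitions. We do not revisit Korf's separate theorem on locally optimal decisions in trees.

## 2. Heuristic Values as Sliding Tiles

### 2.1. The algorithms

A *problem space* is a finite directed graph with a set of goal states, at least one of which is reachable from every state. If there is an edge from $x$ to $y$, we call $y$ a *neighbor* of $x$, and the edge has a real cost $k(x,y)>0$. Edges join distinct states; Section 5 shows that self-loops do not affect completeness or convergence.

Let $h^*(x)$ be the least cost of a path from $x$ to a goal. For every non-goal state $x$,

$$h^*(x)=\min_y\,\bigl(k(x,y)+h^*(y)\bigr), \tag{1}$$

where $y$ ranges over the neighbors of $x$. An edge attaining this minimum is *optimal*. Every edge of an optimal path, meaning a least-cost path to the set of goals, is optimal.

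Each state $x$ has a finite real value $h(x)$, initially supplied by a heuristic function, with or without lookahead. The value is *exact* if $h(x)=h^*(x)$. The values are *admissible* if $h\le h^*$ everywhere and $h=0$ at the goals.

A *trial* starts at an initial state and ends on reaching a goal. At a non-goal state $x$, the problem solver computes $f(y)=k(x,y)+h(y)$ for each neighbor $y$. It stores a new value at $x$ and moves to a *best* neighbor, one with least $f$ value. LRTA\* stores the least $f$ value. RTA\* stores the second least, counting ties, or the only one if $x$ has a single neighbor. Values are kept from one trial to the next.

### 2.2. The tiles

Put a *white* tile on each non-goal state and an unlimited stack of *black* tiles on each goal. Mark every tile with the initial value of its state. Then accompany the algorithm with two rules.

- When a trial begins at a non-goal state, throw away the tile on that state.
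- When the problem solver moves from $x$ to $y$, slide a tile from $y$ to $x$, and change its number to the value just stored at $x$.

The problem solver thus moves like the blank in the Eight Puzzle. Every non-goal state other than the current one holds exactly one tile, which shows the value of that state. Each trial uses only finitely many tiles, since drawing one from a goal ends the trial.

A tile that slides from $y$ to $x$ showed $h(y)$ before, and shows at least $k(x,y)+h(y)$ afterward. In other words, **a tile gains at least the cost of every edge it crosses**, and under LRTA\* it gains exactly that cost. There is a least edge cost, so the number on a tile that slides infinitely often tends to infinity.

For example, take the path $a\to b\to g$ with unit costs, goal $g$, and admissible values $h(a)=2$ and $h(b)=0$. Two trials of LRTA\* from $a$ run as follows.

| | State $a$ | State $b$ |
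|---|---|---|
| Before the first trial | white 2 | white 0 |
| Problem solver at $a$ | blank | white 0 |
| Problem solver at $b$ | white 1 | blank |
| After the first trial | white 1 | black 1 |
| After the second trial | black 2 | black 1 |

The first trial lowers the value of $a$, even though that value was exact. No tile's number ever falls.

## 3. Completeness of RTA\*

Reaching a goal once does not require admissible values or any particular tie-breaking rule. The following is Theorem 1 of [1].

**Theorem 1.** *Suppose that the problem space is finite, edge costs are positive, heuristic values are finite, and every state has a path to a goal. Then every trial of RTA\* ends.*

**Proof.** Suppose that a trial never ends. Some state is visited infinitely often, and no goal is visited. A path from that state to a goal therefore contains an edge from a state $x$ visited infinitely often to a state $z$ visited finitely often. Since $h(z)$ changes only finitely often, $k(x,z)+h(z)$ stays below some constant $C$.

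Every move from $x$ goes to a best neighbor, and so picks up a tile showing less than $C$. But the trial uses finitely many tiles, so these moves pick up one of them infinitely often, and its number tends to infinity. This is a contradiction. □

## 4. Learning RTA\*

We now consider an unending sequence of trials of LRTA\*. We assume that each member of a given set of initial states occurs infinitely often in the sequence of starting points. This holds with probability one if they are drawn at random, as in [1].

We also assume random tie-breaking: whatever has happened before, each best neighbor is chosen with probability at least some fixed $p>0$. Fix an edge $(x,y)$, and number the occasions on which the problem solver is at $x$ and $y$ is a best neighbor. The probability that occasions $m+1,\dots,m+r$ all occur and $y$ is refused each time is at most $(1-p)^r$. Letting $r$ grow, for each $m$ and each edge, we see that with probability one the run is *fair*: a neighbor that is best at infinitely many visits to $x$ is chosen infinitely often. This is our only use of random tie-breaking.

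### 4.1. Convergence of LRTA\*

The following is Theorem 3 of [1].

**Theorem 2.** *Suppose that the problem space is finite, edge costs are positive, every state has a path to a goal, and the initial values are admissible. Then every trial of LRTA\* ends. If each initial state is used infinitely often and ties are broken randomly, then with probability one there is a time after which $h=h^*$ at every state on every optimal path from an initial state.*

**Proof.** By (1), an update preserves $h\le h^*$. The numbers on the tiles are therefore bounded, so each tile slides only finitely often. A trial uses finitely many tiles, so it ends.

A black tile on $x$ started at a goal showing zero, and has crossed, in reverse, the edges of a path from $x$ to that goal. It therefore shows at least $h^*(x)$, and hence exactly $h^*(x)$. There are only finitely many white tiles, so from some time on only black tiles slide, and every value stored is exact. Thus each state that is visited infinitely often becomes exact and stays exact.

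The initial states are visited infinitely often. It remains to show that, in a fair run, this property passes from $x$ to $y$ along any optimal edge $(x,y)$. At every sufficiently late visit to $x$, the chosen neighbor $z$ holds a black tile, so

$$f(y)\;\le\;k(x,y)+h^*(y)\;=\;h^*(x)\;\le\;k(x,z)+h^*(z)\;=\;f(z).$$

Hence $y$ is also a best neighbor at all these visits, and by fairness it is chosen infinitely often. □

### 4.2. Efficiency of LRTA\*

The white tiles also measure the cost of learning. Call a move *faulty* if it stores an inexact value or follows a non-optimal edge. Write $h_0$ for the initial values and $D$ for the largest value of $h^*$.

**Theorem 3.** *In a problem space as defined in Section 2.1, with admissible initial values, the total cost of the faulty moves of LRTA\* over all trials is at most $\sum_x (D-h_0(x))$, where $x$ ranges over the non-goal states. This holds for any sequence of initial states and any tie-breaking rule.*

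**Proof.** A black tile that slides from $y$ to $x$ is exact both before and after, so $h^*(x)=k(x,y)+h^*(y)$ and the move is not faulty. The white tile that starts on $x$ shows $h_0(x)$ at first and never more than $D$. Its slides therefore cost at most $D-h_0(x)$ in total. □

With $N$ non-goal states, unit costs and nonnegative values, there are thus at most $ND$ faulty moves. The constant factor in this bound cannot be improved. Take a one-way corridor $c_L\to\dots\to c_1$, with edges from $c_1$ to $L^2$ further states, each of which leads only to the goal. Let all initial values be zero, and start every trial at $c_L$. In each of the first $L^2$ trials, $c_1$ still has a neighbor of value zero when it is updated, so $h(c_i)\le i<h^*(c_i)$ throughout these trials. This gives $L^3$ faulty moves, while $ND=L(L+1)^2$.

## 5. Other Conventions

### 5.1. Self-loops

Suppose that a state $x$ may be its own neighbor, and let a move along such a loop slide no tile. The move raises $h(x)$ by at least the cost of the loop and changes no other value, so the problem solver eventually leaves $x$. In LRTA\* with admissible values, a loop is never taken when $h(x)$ is exact, since the result would overestimate. The proofs of Theorems 1 and 2 therefore go through when applied to the moves that change state.

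### 5.2. Upward-only updates

The version of LRTA\* in [4, 5] stores the larger of the old value and the least $f$ value. This also preserves $h\le h^*$, and each tile still gains at least the cost of every edge it crosses. The proof of Theorem 2 applies unchanged.

### 5.3. Infinite values in RTA\*

One may prefer to have RTA\* store infinity when there is no second neighbor. Theorem 1 remains true under this convention if the initial values are finite and every edge can be traversed in both directions.

Call a state *open* if it is the current state or has a finite value. We claim that every open state has a path of open states to a goal. This is true initially. While it holds, the problem solver moves only to open states, so no closed state reopens. A move from $x$ closes $x$ only if $x$ has just one open neighbor. In that case $x$ is not an interior state of any simple path of open states, and the claim is preserved. In the proof of Theorem 1 we may therefore choose the path among the states that stay open forever, so that $h(z)$ is finite.

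With one-way edges, infinite stored values can defeat RTA\*. Take unit-cost edges $s\to a\to b\to s$, a two-way unit-cost triangle on $b,c,d$, and an edge of cost 2 from $a$ to the goal. Starting at $s$ with all values zero, the problem solver stores infinity at $s$, enters the triangle, and never leaves it.

## 6. Conclusions

LRTA\* can be viewed as carrying values backward along the edges it traverses. In a finite space with positive costs, reachable goals and admissible values, each initial estimate can be carried only a bounded distance, while every value carried from a goal is exact. Eventually only exact values move, and random tie-breaking brings them to every optimal path from a recurring initial state. This proves Korf's convergence theorem under its original hypotheses.

## ACKNOWLEDGEMENT

Theorems 1 and 2 are due to Korf [1]. So are two steps of our proof of Theorem 2: the preservation of admissibility, and the use of ties to reach every optimal path. Attention to the states visited infinitely often also goes back to [1, 2]. The tiles refine the summation arguments of [4, 7, 8], and reading a stored value as the cost of a path is standard in the analysis of the Bellman–Ford algorithm [3]. Our contribution is the observation that values can be treated as moving without being copied, and the proofs that follow from it. We know of no earlier use of this observation.
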